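# A short convergence proof for the GPI-PINN algorithm in continuous-time stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof that the GPI-PINN algorithm of Dupret and Hainaut (2026) converges uniformly to the value function and to the optimal control. The proof needs only Dynkin's formula and the extraction of a subsequence. At a cluster point of the weights, the value network no longer changes, so the interrupted gradient descents of the algorithm join into uninterrupted ones. The algorithm and the conclusion are those of the original theorem, and no restriction is added on the control problem. We do add the hypothesis that the weights stay bounded or, for the value function alone, that they do not tend to infinity. The original proof takes limiting weights for granted, and we show that its assumptions on optimization and approximation do not suffice by themselves: both networks can converge to wrong limits even when every loss is minimized exactly.

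*Keywords:* Stochastic optimal control, Generalized Policy Iteration, Physics-Informed Neural Networks, Actor-Critic methods

## 1. Introduction

Physics-Informed Neural Networks (PINNs) solve a differential equation by minimizing its squared residual, see Sirignano and Spiliopoulos (2018) and Raissi et al. (2019). In continuous-time (CT) stochastic optimal control, the relevant Hamilton–Jacobi–Bellman (HJB) equation contains a minimization that often has no closed form. The GPI-PINN algorithm of Dupret and Hainaut (2026), henceforth DH, handles this by Generalized Policy Iteration (GPI). It trains a value network and a control network in turn, and interrupts each training as soon as a pointwise inequality holds. Theorem 3.4 of DH asserts that both networks converge uniformly to the optimum, provided that gradient descent attains global minima in polynomial time and that approximation errors are ignored.

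The only proof we know is that of DH, which adapts a deterministic argument of Duan et al. (2023). It first shows that the value networks decrease. It then names limiting weights $\theta^{(\infty)}$ and $\omega^{(\infty)}$, applies Dini's theorem, passes to the limit in the residuals and in the control loss, and appeals to Abu-Khalaf and Lewis (2005) for the convergence of the controls. Two points are left unjustified. The limiting weights are not shown to exist. Moreover, equations (8.12) and (8.15) of DH infer optimality from vanishing progress, although the termination inequalities permit no progress at all.

We settle the second point by a direct argument that replaces this whole chain of limits. Follow the algorithm for finitely many epochs from a cluster point of its weights. The value network is then a fixed function, so all control updates descend one and the same loss and reach its minimum. The control then stops moving, and the value updates reach their minimum for the same reason. A pair that minimizes both losses solves the HJB equation.

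The first point requires a hypothesis. **We therefore do not prove Theorem 3.4 of DH word for word: we prove its full conclusion for runs with bounded weights.** Section 3 states exactly how we read its informal assumptions.

The contributions of this article are thus twofold: the short proof, which also dispenses with the non-negativity conditions of DH, and two counterexamples showing why the statement has to be amended. Section 2 presents the control problem and the related literature. Section 3 states the algorithm and the theorem, Section 4 gives the counterexamples, and Section 5 concludes. The convergence proofs are in the Appendix.

## 2. Stochastic optimal control

We work in the setting of DH. Let $\mathbb X\subset\mathbb R^n$ be compact, let $\mathbb U\subseteq\mathbb R^m$ be closed, and put $Q=[0,T)\times\mathbb X$ and $\bar Q=[0,T]\times\mathbb X$. The set $\mathcal A$ of admissible controls consists of the progressively measurable, square-integrable, $\mathbb U$-valued processes. For $u\in\mathcal A$ and $y=(t,x)\in Q$, the state solves
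$$
dX_s=f(Y_s,u_s)\,ds+\sigma(Y_s,u_s)\,dW_s,\qquad X_t=x,\qquad Y_s:=(s,X_s),
$$
where $W$ is a Brownian motion. As in DH, the state takes its values in $\mathbb X$. The cost-to-go and the value function are
$$
V^u(y)=\mathbb E\Big[\phi(X_T)+\int_t^T\ell(Y_s,u_s)\,ds\Big],\qquad V(y)=\inf_{u\in\mathcal A}V^u(y),\qquad V(T,\cdot)=\phi .
$$
The functions $f,\sigma,\ell$ are continuous on $Q\times\mathbb U$ and $\phi$ is measurable. The coefficients $f,\sigma$ are uniformly Lipschitz in $x$ with linear growth, and the costs $\ell,\phi$ have at most quadratic growth. The diffusion may be controlled and degenerate. A feedback $u:Q\to\mathbb U$ is *optimal* if, from every $y\in Q$, it generates an admissible control with cost $V(y)$.

For $v\in C^2(\mathbb R^{1+n})$ and $a\in\mathbb U$, define the generator and the residual by
$$
\mathcal L^av=v_t+f(\cdot,a)^\top v_x+\tfrac12\operatorname{Tr}\big[\sigma\sigma^\top(\cdot,a)\,v_{xx}\big],\qquad R(y,v,a)=\ell(y,a)+\mathcal L^av(y).
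$$
The residual is the modified Hamiltonian $\tilde{\mathcal H}$ of DH. The following classical lemma contains all the control theory we need.

**Lemma 2.1.** *Let $v\in C^2(\mathbb R^{1+n})$.*

*(i) If $v(T,\cdot)=\phi$ on $\mathbb X$, then for all $u\in\mathcal A$ and $y\in Q$,*
$$
V^u(y)-v(y)=\mathbb E\int_t^TR(Y_s,v,u_s)\,ds. \tag{2.1}
$$

*(ii) The residual of $v$ on $Q\times\mathbb U$ depends only on the restriction of $v$ to $\bar Q$.*

*Proof.* The derivatives of $v$ are bounded on $\bar Q$ and $u$ is square-integrable, so the stochastic integral in Itô's formula has mean zero. This gives Dynkin's formula
$$
\mathbb E[v(Y_r)]-v(y)=\mathbb E\int_t^r\mathcal L^{u_s}v(Y_s)\,ds .
$$
Taking $r=T$ and adding the running cost proves (i). For (ii), take $u\equiv a$, divide by $r-t$ and let $r\downarrow t$. This expresses $\mathcal L^av(y)$ through the values of $v$ on $\bar Q$. $\square$

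### 2.1. Literature review

Policy iteration goes back to Howard (1960), and the termination rules studied here are adapted by DH from Duan et al. (2023). Two steps of our proof come from these last two papers: global minimizers pass the termination tests, and the tests make the value networks decrease. We reprove both.

Passing to the limit in consecutive iterates, along which a monotone quantity becomes constant, is the idea behind the convergence theorem of Zangwill (1969) and the invariance principle of LaSalle (1976). Jacka and Mijatović (2017) use it for exact policy iteration with a precompact sequence of policies. What we add is its application to the interrupted descents of GPI-PINN.

The difficulty with limits in CT policy iteration is also known. Lee and Sutton (2021) make continuity of the limit an explicit condition for Dini's theorem, and Meng et al. (2024) note that uniform convergence of values does not give convergence of their gradients. Bertsekas (2017) shows that ties can stop undiscounted discrete-time policy iteration at a suboptimal policy. Our Example 2 also exploits ties, but with a finite horizon. Finally, Cohen et al. (2025) analyze a related Actor-Critic method through its infinite-width limit, whose fixed points they prove optimal under a convexity-type condition.

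## 3. Convergence of the GPI-PINN algorithm

We write $V_\theta$, $\theta\in\mathbb R^p$, for the value network and $u_\omega$, $\omega\in\mathbb R^q$, for the control network. Only the following properties are used:

- $V_\theta\in C^2(\mathbb R^{1+n})$, and $V_\theta$ and its first two derivatives are jointly continuous in $(y,\theta)$;
- $u_\omega:\bar Q\to\mathbb U$ is jointly continuous in $(y,\omega)$ and generates an admissible control from every starting point.

This covers the networks of DH, with $C^2$ activations for the value and continuous activations for the control. Put $R_{\theta,\omega}(y)=R(y,V_\theta,u_\omega(y))$. The two losses are
$$
L_1(\theta,\omega)=\int_QR_{\theta,\omega}^2\,d\mu_1+\int_{\mathbb X}\big(V_\theta(T,\cdot)-\phi\big)^2d\mu_2,\qquad L_2(\theta,\omega)=\int_QR_{\theta,\omega}\,d\mu_1,
$$
where $\mu_1$ and $\mu_2$ are probability measures with full support.

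### 3.1. GPI-PINN Algorithm 1

For $z=(\theta,\omega)$ and learning rates $\eta_0,\eta_1,\eta_2$, the gradient steps are
$$
G_0z=z-\eta_0\nabla L_1(z),\qquad G_1z=\big(\theta-\eta_1\nabla_\theta L_1(z),\,\omega\big),\qquad G_2z=\big(\theta,\,\omega-\eta_2\nabla_\omega L_2(z)\big).
$$
The following is Algorithm 3 of DH with tolerance zero, so that $k\to\infty$. We write $z_k=(\theta_k,\omega_k)$. Each loop makes at least one step.

> **Algorithm 1** (GPI-PINN). Choose initial weights $z_0$.
>
> *Warm-up.* Apply $G_0$ until the result $z_1$ satisfies $R_{\theta_1,\omega_1}\le0$ on $Q$.
>
> *For each epoch $k=1,2,\dots$*
>
> *Step 1.* From $(\theta_k,\omega_k)$, apply $G_1$ until the result $(\theta_{k+1},\omega_k)$ satisfies
> $$R_{\theta_k,\omega_k}\le R_{\theta_{k+1},\omega_k}\le0\quad\text{on }Q. \tag{3.1}$$
> *Step 2.* From $(\theta_{k+1},\omega_k)$, apply $G_2$ until the result $z_{k+1}$ satisfies
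> $$R_{\theta_{k+1},\omega_{k+1}}\le R_{\theta_{k+1},\omega_k}\quad\text{on }Q. \tag{3.2}$$

### 3.2. Assumptions and main result

DH state their two assumptions in words, and we now make them precise. They are needed only on a closed set $\mathcal W$ that contains all weight pairs visited by the run, inner iterates included. We take the losses to be differentiable, as the algorithm requires, with gradients continuous on $\mathcal W$.

The first assumption is Assumption 3.1 of DH. Of "polynomial time" we keep only a bound on the number of steps that is uniform on $\mathcal W$.

**Assumption 3.1.** *There is an integer $N\ge1$ such that, from every $(\theta,\omega)\in\mathcal W$, the iteration of $G_1$ reaches a global minimizer of $L_1(\cdot,\omega)$ within $N$ steps, and the iteration of $G_2$ reaches a global minimizer of $L_2(\theta,\cdot)$ within $N$ steps. From $z_0$, the iteration of $G_0$ reaches a global minimizer of $L_1$.*

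The second is Assumption 3.3 of DH, that approximation errors are ignored. We list the three ways in which their proof uses it.

**Assumption 3.2.** *For $k\ge1$, $V_{\theta_k}(T,\cdot)=\phi$ on $\mathbb X$. For every $(\theta,\omega)\in\mathcal W$, there exist $\theta^\dagger$ and $\omega^\dagger$ such that*
$$
L_1(\theta^\dagger,\omega)=0\qquad\text{and}\qquad R_{\theta,\omega^\dagger}=\min_{a\in\mathbb U}R(\cdot,V_\theta,a)\quad\text{on }Q.
$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, every loop of Algorithm 1 ends, and the following hold.*

*(a) Unless $|z_k|\to\infty$, we have $V_{\theta_k}\to V$ uniformly on $\bar Q$.*

*(b) If $(z_k)$ is bounded, every subsequence of $(u_{\omega_k})$ has a further subsequence that converges uniformly to a continuous optimal feedback. In particular, if $u^*$ is the only such feedback, then $u_{\omega_k}\to u^*$ uniformly on $Q$.*

The proof is given in Appendix 6.1. The uniqueness in (b) is how we read the words "the optimal control" in DH, since otherwise their limit $u^*$ is not specified.

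Reaching a minimum exactly is a strong demand on gradient descent. It can be traded for a descent property.

**Corollary 3.4.** *Replace Assumption 3.1 by the following condition: for $z\in\mathcal W$ and $i=1,2$,*
$$
L_i(G_iz)\le L_i(z),\ \text{with equality only if $z$ minimizes $L_i$ globally in the updated variable.} \tag{3.3}
$$
*Then the conclusions of (a) and (b) hold for every run with bounded weights in which all loops end.*

For an elementary instance, take $f=\sigma=\phi=0$, $\mathbb U=\mathbb R$, $\ell=a^2$, $V_\theta=\theta(T-t)$, $u_\omega\equiv\omega$ and $z_0=(1,1)$, so that $R_{\theta,\omega}=\omega^2-\theta$. Theorem 3.3 applies when $\eta_1=\eta_2=\frac12$. Corollary 3.4 applies to smaller positive rates, for which each loop is interrupted after one step.

## 4. Two counterexamples

### 4.1. Arbitrary initial weights

Theorem 3.4 of DH allows arbitrary initial weights. It is false if their optimization assumption is understood only as a guarantee for random or well-chosen starting points.

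**Example 1.** Take $T=1$, $\mathbb X=[0,1]$, $\mathbb U=\mathbb R$, $f=\sigma=0$, $\ell=(a-1)^2$ and $\phi=1$. Then $V=1$ and $u^*=1$. We use the one-hidden-layer networks of DH, of any width, with
$$
u_\omega(y)=\sum_i\beta_i\tanh(\alpha_i^\top y+c_i).
$$
Let both activations of the value network be smooth, bounded, non-negative and equal to the identity on $[1,2]$. Bounded non-constant activations are discriminatory (Hornik, 1991), as DH require. The functions $V$, $u^*$ and $2-t$ are all represented exactly.

Start from $\omega_0=0$ and $V_{\theta_0}=2-t$. Then $R_{\theta_0,\omega_0}=0$ and $L_1(z_0)=0$, while $\nabla_\omega u_\omega$ vanishes identically at $\omega=0$. Hence every gradient is zero and every test is passed. The run stays at $V_{\theta_k}=2-t\ne V$ and $u_{\omega_k}=0\ne u^*$.

### 4.2. Unbounded weights

Assumption 3.1 excludes Example 1, because it is imposed at the weights actually visited. The next example shows that a condition on the growth of the weights is still needed.

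**Proposition 4.1.** *There is a control problem with non-negative costs, a polynomial value function and a unique continuous optimal feedback, together with families $V_\theta\ge0$ and $u_\omega$ as in Section 3, for which a run of Algorithm 1 satisfies Assumptions 3.1 and 3.2 with $N=1$ and yet neither network converges to the optimum, even pointwise.*

*Proof (Example 2).* Take $T=1$, $\mathbb X=[-1,1]$, $\mathbb U=[0,4]$, uniform sampling measures, and
$$
\sigma=\ell=0,\qquad f=-a\,b(x),\qquad b(x)=\min(1,1+x),\qquad\phi(x)=3-x^3 .
$$
The state can only move left, which increases the cost. Thus $V=\phi$, and $u^*=0$ is the only continuous optimal feedback.

We first construct an exact policy iteration sequence. For $j\ge0$, let $c_j=\frac12+2^{-j-1}$. Choose a smooth $h_j:\mathbb R\to\mathbb R$ with $h_j'\ge1$, $h_j(c_{j+1})=0$ and $h_j(\xi)=\xi$ for $\xi\ge c_j$. Then $h_j(\xi)\le\xi$ everywhere. With $r^\pm=\max(\pm r,0)$, set
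$$
g_j=(h_j^+)^3-(\xi^-)^3,\qquad w_j=2\big(\xi^+-h_j^+/h_j'\big).
$$
These definitions give the following properties:

- $g_j$ is $C^2$ and non-decreasing, vanishes on $[0,c_{j+1}]$, and equals $\xi^3$ outside $[0,c_j]$;
- $w_j$ is Lipschitz, equals $2\xi$ on $[0,c_{j+1}]$, and vanishes outside $[0,c_j]$;
- $0\le w_{j+1}\le w_j\le2$ and $6g_j=(2\xi-w_j)g_j'$.

With $\tau=1-t$ and $\xi=x/\tau^2$, define
$$
v_j=3-\tau^6g_j(\xi),\qquad\pi_j=\tau\,w_j(\xi),
$$
and put $v_j=\phi$ and $\pi_j=0$ at $\tau=0$. The difference $v_j-\phi$ is $\tau^6$ times a compactly supported $C^2$ function of $\xi$ with values in $[0,1]$. Its derivatives up to order two are $O(\tau^2)$, so $v_j\in C^2(\mathbb R^2)$. The feedback $\pi_j$ is continuous on $\bar Q$ and Lipschitz in $x$, locally uniformly in $t<1$. It is therefore admissible.

We have $\partial_tv_j=\tau^5(6g_j-2\xi g_j')=-\tau^4g_j'\pi_j$ and $\partial_xv_j=-\tau^4g_j'$. Since $b=1$ wherever $\pi_j\ne0$,
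$$
R(y,v_j,a)=\tau^4g_j'(\xi)\,b(x)\,\big(a-\pi_j(y)\big). \tag{4.1}
$$
So $v_j$ has zero residual under $\pi_j$. Furthermore, $\pi_{j+1}$ minimizes (4.1) pointwise, because it vanishes wherever $g_j'(\xi)>0$. The minimum $\rho_j(y)=R(y,v_j,\pi_{j+1}(y))$ is non-positive, and it is negative for $\xi$ slightly above $c_{j+1}$. Hence
$$
A_j=\int_Q\rho_j^2\,d\mu_1>0,\qquad B_j=-\int_Q\rho_j\,d\mu_1>0 .
$$

We now realize this sequence by gradient steps. Let $(\psi_j)_{j\ge0}$ be a smooth, locally finite partition of unity on $\mathbb R$ with $\psi_j=1$ near $j$. For scalar weights, put
$$
V_\theta=\sum_j\psi_j(\theta)\Big[v_j+(v_{j+1}-v_j)\sin\frac{\theta-j}{2A_j}\Big],\qquad
u_\omega=\sum_j\psi_j(\omega)\Big[\pi_j+(\pi_{j+1}-\pi_j)\sin\frac{\omega-j}{B_j}\Big].
$$
On $\bar Q$ we have $V_\theta\ge1$, $V_\theta(1,\cdot)=\phi$ and $0\le u_\omega\le4$. Both families have the regularity required in Section 3, and the losses are smooth. For $\theta$ and $\omega$ near $j$,
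$$
L_1(\theta,j+1)=A_j\Big(1-\sin\frac{\theta-j}{2A_j}\Big)^2,\qquad L_2(j,\omega)=-B_j\sin\frac{\omega-j}{B_j}.
$$
Both functions have derivative $-1$ at $j$. With unit learning rates,
$$
G_2(j,j)=(j,j+1),\qquad G_1(j,j+1)=(j+1,j+1).
$$
Each of these steps lands on a global minimizer. Likewise, $G_1$ fixes $(j,j)$ and $G_2$ fixes $(j,j+1)$, where the respective losses are already minimal.

Take $z_0=(0,0)$, at which $L_1=0$. Every test is passed after one step, and both assumptions hold with $N=1$ on the closed set $\mathcal W=\{(j,j),(j,j+1):j\ge0\}$. The run is $z_k=(k-2,k-1)$ for $k\ge2$. At $y=(0,\frac12)$ it satisfies, for every $k$,
$$
V_{\theta_k}(y)-V(y)=\tfrac18,\qquad u_{\omega_k}(y)-u^*(y)=1.\qquad\square
$$

Here the value networks decrease to a function that jumps across the curve $x=\tau^2/2$, so Dini's theorem does not apply. The families in this example are not one-hidden-layer networks, and we do not exclude that some particular architecture forces the weights to stay bounded. The proof of DH, however, uses the architecture only through regularity, admissibility, non-negativity and the two assumptions along the run. All of these hold here.

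## 5. Conclusion

Under the optimization and approximation assumptions of DH, either the weights of the GPI-PINN algorithm tend to infinity or its value networks converge uniformly to the value function. With bounded weights, the control networks also converge uniformly to the optimal control. Early termination is harmless in this case because, in the limit, each gradient descent resumes where it stopped. When the weights escape to infinity, even exact minimization at every step may fail.

## 6. Appendix

### 6.1. Proof of Theorem 3.3

**First part.** We show that the loops end. Let $(\theta,\omega)\in\mathcal W$. A continuous non-negative function on $Q$ with zero $\mu_1$-integral vanishes. Applying this to $R_{\theta,\omega}^2$ and to $R_{\theta,\omega}-R_{\theta,\omega^\dagger}$, we obtain from Assumption 3.2 that
$$
\theta\text{ minimizes }L_1(\cdot,\omega)\ \Longrightarrow\ R_{\theta,\omega}=0, \tag{6.1}
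$$
$$
\omega\text{ minimizes }L_2(\theta,\cdot)\ \Longrightarrow\ R_{\theta,\omega}=\min_{a\in\mathbb U}R(\cdot,V_\theta,a). \tag{6.2}
$$
Each epoch starts with $R_{\theta_k,\omega_k}\le0$, by the preceding tests. Hence in every loop a global minimizer passes the test. By Assumption 3.1, the warm-up ends and each later loop makes between $1$ and $N$ steps.

**Second part.** We show that the value networks decrease. Apply (2.1) to $V_{\theta_k}$ and to $V_{\theta_{k+1}}$, both with the control generated by $u_{\omega_k}$, and subtract. By (3.1), for $k\ge1$,
$$
V_{\theta_k}(y)-V_{\theta_{k+1}}(y)=\mathbb E\int_t^T\big(R_{\theta_{k+1},\omega_k}-R_{\theta_k,\omega_k}\big)(Y_s)\,ds\ \ge\ 0. \tag{6.3}
$$

**Third part.** We follow the algorithm from a cluster point. Suppose that $z_k$ converges along an infinite set $I$ of indices. Each epoch applies one of the finitely many maps $G_2^rG_1^s$ with $1\le r,s\le N$. After thinning $I$, we may assume that for each $0\le j<2N$, epoch $k+j$ applies the same map $\Phi_j$ for all $k\in I$. The steps are continuous on the closed set $\mathcal W$, so along $I$,
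$$
z_{k+j}\to\bar z_j=(\bar\theta_j,\bar\omega_j)\in\mathcal W\quad(0\le j\le2N),\qquad\bar z_{j+1}=\Phi_j\bar z_j\quad(0\le j<2N).
$$
Since $\bar Q$ is compact, $V_{\theta_{k+j}}\to V_{\bar\theta_j}$ uniformly along $I$. By the monotonicity (6.3), the whole sequence $(V_{\theta_k})$ converges uniformly to a function $v$, and $V_{\bar\theta_j}=v$ on $\bar Q$ for every $j$.

By Lemma 2.1(ii), the loss $L_2(\bar\theta_j,\cdot)$ does not depend on $j$. Thus $\bar\omega_j$ is obtained from $\bar\omega_0$ by at least $j$ gradient steps on this single loss. By Assumption 3.1, $\bar\omega_N$ is a global minimizer. The gradient vanishes there, so $\bar\omega_N=\dots=\bar\omega_{2N}$.

Consequently, $\bar\theta_{2N}$ is obtained from $\bar\theta_N$ by at least $N$ gradient steps on the single loss $L_1(\cdot,\bar\omega_N)$, and it is a global minimizer too. The pair $(\theta,\omega)=\bar z_{2N}$ therefore satisfies the premises of both (6.1) and (6.2), which gives the HJB equation
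$$
\min_{a\in\mathbb U}R(\cdot,V_\theta,a)=R_{\theta,\omega}=0\quad\text{on }Q,\qquad V_\theta(T,\cdot)=v(T,\cdot)=\phi. \tag{6.4}
$$
By (2.1), $V^u\ge V_\theta$ for every $u\in\mathcal A$, with equality for the control generated by $u_\omega$. Hence $v=V$, and the uniform limit $u_\omega$ of $(u_{\omega_{k+2N}})_{k\in I}$ is optimal.

A set $I$ as above exists unless $|z_k|\to\infty$, which proves (a). If $(z_k)$ is bounded and $J$ is any infinite set of indices, we can choose $I$ with $I+2N\subseteq J$. This proves (b). $\square$

### 6.2. Proof of Corollary 3.4

Statements (6.1)–(6.3) do not use Assumption 3.1. From any subsequence, extract a further one along which
$$
(\omega_{k-1},\theta_k,\omega_k,\theta_{k+1})\to(\omega^-,\theta,\omega,\theta^+).
$$
As above, the whole sequence $(V_{\theta_k})$ converges uniformly on $\bar Q$ to $V_\theta=V_{\theta^+}$. By (3.3), a loop lowers its loss at least as much as its first step does. In the limit,
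$$
L_1(\theta^+,\omega)\le L_1\big(G_1(\theta,\omega)\big),\qquad L_2(\theta,\omega)\le L_2\big(G_2(\theta,\omega^-)\big).
$$
Lemma 2.1(ii) gives $L_1(\theta^+,\omega)=L_1(\theta,\omega)$. The first inequality, (3.3) and (6.1) then yield $R_{\theta,\omega}=0$.

The tests of epoch $k-1$ give $R_{\theta,\omega}\le R_{\theta,\omega^-}\le0$ in the limit. Hence $R_{\theta,\omega^-}=0$ and $L_2(\theta,\omega)=L_2(\theta,\omega^-)$. The second inequality, (3.3) and (6.2) then yield $\min_aR(\cdot,V_\theta,a)=0$.

Thus (6.4) holds, and (2.1) shows that $V_\theta=V$ and that $u_\omega$ is optimal. $\square$
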